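# Chattering before the singular arc in the rate-limited optimal control of a linear parabolic equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonnans' characterization of quadratic growth for parabolic problems with singular arcs assumes that the optimal control has finitely many arcs. He proposed extending it to the case where the control is the time derivative of a bounded input. We show that both the hypothesis and the growth property then fail. We minimize, over a long horizon, the $L^2$ norm of the state of a linear self-adjoint parabolic equation with discrete spectrum, using one distributed or boundary input with symmetric bounds on its value and rate. For every initial state, the solution ends with a singular arc whose entry time is bounded independently of the horizon. For nontrivial steady initial data, and for nearby initial states, infinitely many switchings accumulate at the entry time. If the actuator satisfies a Weyl-type law, this accumulation is geometric, and we find the sharp exponent that replaces quadratic growth.

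**Keywords** parabolic equation, optimal control, singular arc, rate constraint, state constraint, Fuller phenomenon.

## 1. Introduction

This paper studies a linear parabolic equation driven by a scalar input $u$ whose value and rate $v=\dot u$ are both bounded. The cost is the squared $L^2$ norm of the state, so the problem is affine in the control $v$. For ODEs, extremals with finitely many bang and singular arcs have a well developed second order theory [1]. It has also been known since Fuller [11] that switchings may accumulate, a phenomenon called chattering. The local obstruction to a simple junction at order two is due to Kelley, Kopp and Moyer [12]; see also [15, 16].

Bonnans [6] carried the second order theory over to a semilinear heat equation. His Theorem 3.1 characterizes quadratic growth in the $L^2$ norm of the primitive of the control variation, under the *finite structure* hypothesis [6, (45)]. In his conclusion he notes that real devices integrate the control, and proposes the model $\dot u=v$ with bounds on $u$. The later theory with state constraints of Aronna, Bonnans and Kröner [2] also assumes finitely many arcs.

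For PDEs, chattering has been established for vibrating beams and bars [14, 17]. For the heat equation, Christof [10] constructed a terminal target for which the switchings of a bang-bang boundary control accumulate at the final time. We know of no earlier proof of chattering at the entry of a singular arc for a boundary controlled heat equation.

We determine the arc structure in Bonnans' model for a linear equation and zero target. Over long horizons, finite structure fails for *every* actuator in $D(A)'$, *every* rate bound, and *every* nontrivial steady initial pair. The failure persists under perturbation of the initial state. It occurs in the numerical example of [6] as soon as a rate bound $M\ge1$ is added, with $u(0)=0$.

The proof rests on a maximum principle in time: the fourth derivative of the switching function is a nonlocal elliptic operator applied to $v$. That averaging preserves both constraints is used in the spirit of Brezis and Stampacchia [8]. The monotone quantity of lemma 3.2 adapts a classical device for fourth order ODEs; see [13], and [3, 4] for related compact support results. For boundary actuators the switching function need not be $C^3$, so the argument of [12] does not apply in general. We replace it by a symmetry argument of Wiener–Hopf type.

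Section 2 gives the setting and the optimality system. Section 3 proves the structure theorem, and section 4 the quantitative bounds. Section 5 treats the example of [6], and section 6 lists some open questions.

## 2. Setting and preliminary results

### 2.1. Setting

Let $A$ be a nonnegative self-adjoint operator with compact resolvent on a real Hilbert space $H$, with orthonormal eigenbasis $(e_k)$ and eigenvalues $\lambda_k$. The actuator $B=\sum b_ke_k$ is any nonzero element of $D(A)'$, that is,
$$0<\sum_k \frac{b_k^2}{1+\lambda_k^2}<\infty. \tag{1}$$
Fix $y_0\in H$, $u_0\in(-1,1)$ and $M>0$. The state equation, understood componentwise, and the constraints are
$$\dot y+Ay=uB,\quad y(0)=y_0;\qquad \dot u=v,\quad u(0)=u_0, \tag{2}$$
$$|u|\le 1,\qquad |v|\le M\quad\text{on }(0,T). \tag{3}$$
The problem is
$$\operatorname{Min}\ J(u):=\tfrac12\int_0^T\|y(t)\|^2\,dt\quad\text{s.t. (2) and (3)}. \tag{P}$$
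The feasible inputs form a compact convex subset of $C([0,T])$, on which $J$ is continuous and strictly convex. So (P) has a unique solution.

We call $(y_0,u_0)$ a *steady pair* if $Ay_0=u_0B$. It is *nontrivial* if $u_0\ne0$ or $\sum_{\lambda_k=0}b_ky_{0,k}\neq0$. For the other steady pairs the solution is $u=0$.

A *ramp* is a maximal interval on which $v\equiv M$ or $v\equiv-M$; these are the boundary arcs of [6]. A *plateau* is a maximal interval of positive length on which $u\equiv1$ or $u\equiv-1$.

Set $\nu:=\sum_k b_k^2\delta_{\lambda_k}$. In section 4 we use the Weyl-type law
$$\nu([0,\lambda])\sim c_0\lambda^\beta\quad(\lambda\to\infty),\qquad c_0>0,\quad 0\le\beta<2. \tag{4}$$
It holds with $\beta=0$ for every $B\in H$, hence for the distributed actuators of [6]. For the heat equation on an interval, it holds with $\beta=1/2$ for Neumann control and $\beta=3/2$ for Dirichlet control.

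### 2.2. A nonlocal operator in time

In this subsection $\nu$ is any nonzero positive measure on $[0,\infty)$ with
$$\int(1+\lambda^2)^{-1}d\nu<\infty. \tag{5}$$
For $\lambda>0$, let $R_\lambda$ be convolution on $\mathbb R$ with the probability density $\frac\lambda2e^{-\lambda|t|}$, and let $R_0:=0$. Set $\nu_0:=\nu(\{0\})$ and
$$Lf:=\int(f-R_\lambda f)\,d\nu(\lambda),\qquad j(r):=\tfrac12\int\lambda e^{-\lambda|r|}d\nu(\lambda).$$
The operator $L$ is symmetric and maps test functions into $L^1$. Thus $Lf$ is a distribution for every $f\in L^\infty(\mathbb R)$. On an open set where $f$ is smooth, so is $Lf$, and
$$Lf(t)=\nu_0f(t)+\mathrm{p.v.}\!\int(f(t)-f(r))\,j(t-r)\,dr. \tag{6}$$

The symbol of $L$ is $\sigma(\omega)=\int\omega^2(\omega^2+\lambda^2)^{-1}d\nu$, which is $o(\omega^2)$ at infinity. Similarly, for a test function $\varphi$ and $\varphi_\varepsilon:=\varphi(\cdot/\varepsilon)$, dominated convergence gives
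$$\|L\varphi_\varepsilon\|_\infty\le C\int\min(1,(\varepsilon\lambda)^{-2})\,d\nu=o(\varepsilon^{-2}). \tag{7}$$
For bounded $f$ with compact support, $Lf=-(K*f)''$, where $K$ is the even, locally integrable function
$$K(t):=-\frac{\nu_0|t|}2+\int_{(0,1]}\frac{e^{-\lambda|t|}-1}{2\lambda}d\nu+\int_{(1,\infty)}\frac{e^{-\lambda|t|}}{2\lambda}d\nu. \tag{8}$$

**Lemma 2.1.** *If $f\in L^\infty(\mathbb R)$ and $Lf$ is smooth on an open interval, then so is $f$.*

*Proof.* By (6), we may cut $f$ off outside a neighborhood of the point considered. We have $|\sigma^{(i)}(\omega)|\le C_i|\omega|^{-i}\sigma(\omega)$, since by scaling this holds for each integrand with a constant independent of $\lambda$. Also $\sigma(\omega)\ge\sigma(1)>0$ for $|\omega|\ge1$. Hence $1/\sigma$, cut off near $0$, is a standard symbol of order $0$. The corresponding operator is pseudolocal and maps $Lf$ to $f$ plus a smooth function. □

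**Lemma 2.2.** *Assume $\nu_0=0$. Let $f\geq 0$ be bounded and Lipschitz on $\mathbb R$, smooth on $(0,\varepsilon)$, and satisfy $Lf\ge c>0$ there. Then $f(0)>0$.*

*Proof.* If $\nu$ is finite, use $Lf\le\nu(\mathbb R_+)f$. Otherwise $-L$ generates a symmetric pure jump Lévy process with unimodal Lévy density $j$ and unbounded exponent. For such a process, the mean exit time $E(x)$ from $(0,\varepsilon)$, starting at $x\in(0,\varepsilon/2)$, satisfies
$$E(x)\ge c'\Big(\int\min(1,r^2/x^2)\,j(r)\,dr\Big)^{-1/2}$$
with $c'>0$ independent of $x$ [5, Proposition 2.4 and Theorem 4.1]. Thus $E(x)/x\to\infty$ as $x\downarrow0$. Dynkin's formula on compact subintervals gives $f\ge cE$. Since $f$ is Lipschitz, $f(0)\neq0$. □

### 2.3. First order optimality system

We return to $\nu=\sum b_k^2\delta_{\lambda_k}$ and assume $MT>1$. Let $(P_0)$ be (P) with the extra constraint $u(T)=0$. From now on $(u,v,y)$ denotes the solution of $(P_0)$. We will show that it solves (P) when $T$ is large.

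Extend $u$ to $\mathbb R$ by $u=u_0$ on $(-\infty,0)$ and $u(2T-t)=-u(t)$. The bounds (3) then hold on all of $\mathbb R$.

The costate is defined by $-\dot p_k+\lambda_kp_k=y_k$ and $p_k(T)=0$. The $L^2$ gradient of $J$ is $\Phi:=\sum b_kp_k$. If $\lambda_k=0$, then $\ddot p_k=-b_ku$. If $\lambda_k>0$, set $d_k:=y_{0,k}-u_0b_k/\lambda_k$. Substitution shows that
$$p_k=\frac{b_k}{\lambda_k^2}R_{\lambda_k}u+d_k\,\frac{e^{-\lambda_kt}-e^{-\lambda_k(2T-t)}}{2\lambda_k}. \tag{9}$$
Let $h$ be the contribution to $\Phi$ of the last terms in (9). It is continuous on $[0,T]$ and smooth on $(0,T]$. It satisfies $h''(T)=0$ and
$$|h'|,\ |h''|,\ |h'''|\le\eta(t):=\sum_{\lambda_k>0}|b_kd_k|(1+\lambda_k)^2e^{-\lambda_kt}.$$
The function $\eta$ is independent of $T$ and decreases to $0$. For $t>0$ we have $\eta(t)\le C_t\|d\|_{\ell^2}$, and $\eta=0$ for a steady pair.

Let $L_n$ be the operator associated with the restriction of $\nu$ to $[0,n]$, and set $\Phi_n:=\Phi-\sum_{\lambda_k>n}b_k^2\lambda_k^{-2}R_{\lambda_k}u$. By (1) and (3), $\Phi_n-\Phi\to0$ in $C^1([0,T])$. Since $(R_\lambda u)''=-\lambda^2(u-R_\lambda u)$,
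$$\Phi_n''=-L_nu+h'',\qquad \Phi_n'''=-L_nv+h'''. \tag{10}$$
The same identities hold for $\Phi$ and $L$ in the sense of distributions on $(0,T)$.

**Proposition 2.3.** *Let $\Gamma:=\{t\in[0,T];\ |u(t)|=1\}$. There is a Lipschitz switching function $\Psi$, vanishing on $\Gamma$, such that almost everywhere*
$$\Psi'=-\Phi\,\mathbf 1_{[0,T]\setminus\Gamma},\qquad u\Phi\le0\ \text{ on }\Gamma,\qquad v=-M\operatorname{sign}\Psi\ \text{ on }\{\Psi\ne0\}. \tag{11}$$
*If $\Psi(T)=0$, then $u$ solves (P).*

*Proof.* The affine input from $u_0$ to $0$ satisfies (3) strictly, so the multiplier rule for convex problems applies [7, Section 3.1]. It gives $\vartheta\in\mathbb R$ and a measure $\mu$ supported in $\Gamma$, nonnegative on $\{u=-1\}$ and nonpositive on $\{u=1\}$, such that the last relation in (11) holds with
$$\Psi(t):=\vartheta+\int_t^T\Phi-\mu((t,T]).$$

Note that $\Gamma\subset(0,T)$. If $u(t)=-1$, feasibility on both sides of $t$ forces $\Psi(t-)\ge0\ge\Psi(t+)$. Since $\Psi(t+)-\Psi(t-)=\mu(\{t\})\ge0$, both limits vanish. The case $u(t)=1$ is symmetric.

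Thus $\Psi$ is continuous, vanishes on $\Gamma$, and has derivative $-\Phi$ off $\Gamma$. It is therefore Lipschitz, and $d\mu=\Phi\mathbf 1_\Gamma dt$. This gives (11). If $\vartheta=\Psi(T)=0$, these are the sufficient optimality conditions of the convex problem (P). □

### 2.4. Sign conditions

**Lemma 2.4.** *There are positive constants $T_1,C_0,m,n_0$, independent of $T$ and uniform for $y_0$ in bounded sets, with the following property. If $T\ge T_1$, $n\ge n_0$ and $\eta(t_0)\le m$, then on $[t_0,T]$ we have $|\Phi'|\le C_0$ and*
$$\mp\Phi_n'''\ge m\ \text{ where }v=\pm M,\qquad \mp\Phi_n''\ge m\ \text{ where }u=\pm1. \tag{12}$$

*Proof.* a) Let $B_0$ be the component of $B$ in $\ker A$. The part of $y_0$ in $\ker A$ orthogonal to $B_0$ affects neither $u$ nor $\Phi$, so we discard it. The component of $y$ in $\ker A$ is then $\theta(t)B_0$, with $\dot\theta=u$.

Compare $u$ with a fixed, compactly supported feasible input that brings this component to zero. Since the other modes decay exponentially, $J(u)\le C$ for all large $T$. As $\theta$ is 1-Lipschitz, $\nu_0\theta$ is bounded. The bound on $\Phi'$ follows from
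$$\Phi'=-\nu_0\theta+\sum_{\lambda_k>0}b_k^2\lambda_k^{-2}R_{\lambda_k}v+h'. \tag{13}$$

Fix $k$ with $b_k\ne0$. Multiply $b_ku=\dot y_k+\lambda_ky_k$ by $u^3$ and integrate by parts over $(0,T)$:
$$|b_k|\,\|u^2\|_2^2\le|y_{0,k}|+(3M+\lambda_k)\|y_k\|_2\|u^2\|_2.$$
Hence $\int_0^{2T}u^4\le C$.

b) By this bound and (3), there is $\ell$ independent of $T$ such that, for $T\ge\ell$ and $t\in[0,T]$,
$$\int_t^{t+\ell}(1\pm u)\ge\ell/2,\qquad\int_t^{t+\ell}(M\pm v)\ge M\ell-2\ge1.$$
The integrands are nonnegative on $\mathbb R$. Therefore $b_k^2(1\pm R_{\lambda_k}u)$ and $b_k^2(M\pm R_{\lambda_k}v)$ are bounded below on $[0,T]$ by a constant $2m>0$. This is immediate if $\lambda_k=0$.

Where $v=-M$, every term $v-R_\lambda v$ is nonpositive, so $-L_nv\ge2m$ for $n\ge\lambda_k$. Now use (10) and $|h'''|\le m$. The other three cases are identical. □

## 3. Structure of the optimal control

We begin with the main theorem, whose proof needs three auxiliary results.

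**Theorem 3.1.** *Assume (1), and let $y_0\in H$, $|u_0|<1$ and $M>0$. There are $t_0\ge0$ and $T_0$, independent of $T$, such that for every $T>T_0$ the solution of (P) has the following properties.*

*(i) For some $t_s\in[t_0,T_0]$, the interval $(t_s,T)$ is a singular arc. On it, $\Phi=\Psi=0$, $u$ is smooth, and $|v|<M$. Moreover $|u|<1$ on $[t_s,T]$.*

*(ii) If $t_s>t_0$, then $[t_0,t_s)$ consists of finitely many plateaus and infinitely many ramps. The ramps have alternating slopes and accumulate only at $t_s$.*

*(iii) If $(y_0,u_0)$ is a nontrivial steady pair, then $t_0=0<t_s$, so that (ii) applies.*

*(iv) In case (iii), for each $T>T_0$ there is a neighborhood of $y_0$ in $H$ on which (i) and (ii) hold with some $t_0<t_s$.*

We fix $t_0$ with $\eta(t_0)\le m$, taking $t_0=0$ for a steady pair, and assume $T>\max(T_1,t_0)$.

**Lemma 3.2.** *If $t\in[t_0,T]$ and $\Psi(t)=0$, then*
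$$-\Phi(t)\Phi'(t)\ge\int_t^T\Phi'(r)^2dr. \tag{14}$$

*Proof.* The function $G_n:=\Psi\Phi_n''+\Phi\Phi_n'$ is Lipschitz on $[t_0,T]$. By (11) and (12),
$$G_n'=\Psi\Phi_n'''+\mathbf 1_\Gamma\Phi\Phi_n''+\Phi'\Phi_n'\ge\Phi'\Phi_n'.$$
We have $\Phi(T)=0$. Also $\Phi_n''(T)=0$ by (10), because $u$ is odd about $T$. Thus $G_n(T)=0$. Integrate over $(t,T)$ and let $n\to\infty$. □

**Lemma 3.3.** *Let $\psi\in C^2([0,\ell])$ be positive on $(0,\ell)$, with $\psi=0$ and $\psi'\psi''<0$ at both ends. Assume that $\psi''''\le-\rho<0$ in the sense of distributions. Then*
$$|\psi''(0)|\ge2|\psi''(\ell)|+\rho\ell^2/4,\qquad|\psi'(0)|\ge2|\psi'(\ell)|+\rho\ell^3/24. \tag{15}$$

*Proof.* Necessarily $\psi'(0)>0>\psi'(\ell)$ and $\psi''(0)<0<\psi''(\ell)$. For $s\in[0,1]$ write
$$\psi''(s\ell)=-(1-s)|\psi''(0)|+s|\psi''(\ell)|+\tfrac12\rho\ell^2s(1-s)+g(s),$$
where $g$ is concave and vanishes at $0$ and $1$. Integration by parts gives
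$$\int_0^1s\,\psi''(s\ell)\,ds=-\frac{|\psi'(\ell)|}\ell,\qquad\int_0^1(3s-1)\,\psi''(s\ell)\,ds=\frac{|\psi'(0)|-2|\psi'(\ell)|}\ell.$$
Now $\int sg\ge0$, and $\int(3s-1)g=\frac12\int s^2(s-1)g''\ge0$. Computing the polynomial integrals gives (15). □

The next result forbids a direct junction between a ramp and a singular arc.

**Proposition 3.4.** *Let $\nu\neq0$ be any measure satisfying (5). Let $v\in L^\infty(\mathbb R)$ with $v\ge-M$, and let $\Psi\in C^2(-r,r)$ be such that $\Psi''''-Lv$ is smooth. Assume that $\Psi=0$ on $(0,r)$, and that*
$$v=-M,\qquad\Psi\ge0,\qquad\Psi''''\le0\qquad\text{on }(-r,0).$$
*Then $\Psi=0$ on $(-r,0)$.*

*Proof.* a) Set $N:=\Psi''$ and $f:=M+v\ge0$, so that $N''=Lf+g$ with $g$ smooth. If $N\le0$ on $(-r,0)$, then $\Psi\le0$ there and we are done. Otherwise, since $N$ is concave on $(-r,0]$ and $N(0)=0$, there is $c>0$ such that
$$N(-t)\ge ct\quad\text{for small }t>0. \tag{16}$$
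We show that this is impossible.

b) By lemma 2.1, $f$ is smooth on $(0,r)$. Take $\zeta\in C_c^\infty(-r,r)$ equal to $1$ near $0$, and set $f_1:=\zeta f$. Then $f_1$ is supported in $[0,r)$, and $f-f_1$ is smooth on $(-r,r)$. Hence $F:=N+K*f_1$ is smooth there, since $F''=L(f-f_1)+g$.

Because $K$ is even, $\int(K*f_1)(t+\varepsilon)f_1(t)\,dt$ is an even function of $\varepsilon$. For small $\varepsilon>0$ we also have $N(\cdot+\varepsilon)f_1=0$. Therefore
$$\int_0^\varepsilon N(t-\varepsilon)f(t)\,dt=\int\big(F(t-\varepsilon)-F(t+\varepsilon)\big)f_1(t)\,dt=\alpha\varepsilon+O(\varepsilon^3)$$
for some constant $\alpha$. The left side is $o(\varepsilon)$, since $N(0)=0$ and $f$ is bounded. So $\alpha=0$. By (16), the left side is at least $\frac12c\varepsilon\int_0^{\varepsilon/2}f$. It follows that
$$\int_0^\varepsilon f=O(\varepsilon^2). \tag{17}$$

c) Take a nonnegative $\varphi\in C_c^\infty(-1,1)$, convex on $(-1,0)$, with $\varphi(0)=1$. By (16),
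$$\int N\varphi_\varepsilon''\ge c\int_{-\varepsilon}^0|t|\,\varphi_\varepsilon''(t)\,dt=c.$$
On the other hand, $L\varphi_\varepsilon\le0$ outside $(-\varepsilon,\varepsilon)$. By (7) and (17),
$$\int N\varphi_\varepsilon''=\int fL\varphi_\varepsilon+\int g\varphi_\varepsilon\le\|L\varphi_\varepsilon\|_\infty\int_0^\varepsilon f+O(\varepsilon)\longrightarrow0,$$
a contradiction. □

*Proof of theorem 3.1.* Let $t_s$ be the least $t\in[t_0,T]$ such that $\Phi=0$ on $[t,T]$.

a) *The arcs before $t_s$.* Let $Z$ be the set of zeros of $\Psi$ in $[t_0,t_s)$. By (14), $\Phi\Phi'<0$ on $Z$. By (11), $\Psi$ is then monotone near each point of $Z$. Hence $Z$ is a locally finite union of points and intervals, and $\Psi$ changes sign across each component. On a component of positive length, (11) gives $u=-\operatorname{sign}\Phi$, so this component is a plateau. The remaining intervals are ramps with alternating slopes.

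b) *A bound on $t_s$.* On a plateau with $u=-1$ we have $\Phi'<0$ and, by (12), $\Phi''\ge m$. By symmetry, $|\Phi'|$ decreases at rate at least $m$ on every plateau.

On a ramp with both ends in $Z$ we have $\Psi'=-\Phi$, and lemma 3.3 applies to $|\Psi|$ with $\rho=m$. So $|\Phi'|$ is nonincreasing along $Z$, and the plateaus have total length at most $C_0/m$. The successive lengths $\ell_1,\ell_2,\dots$ of these ramps satisfy $\sum2^{i-1}\ell_i^2\le4C_0/m$. By the Cauchy–Schwarz inequality, $\sum\ell_i\le(8C_0/m)^{1/2}$.

There are at most two other ramps, each of length at most $2/M$. Hence
$$t_s\le t_0+\frac4M+\frac{C_0}m+\Big(\frac{8C_0}m\Big)^{1/2}. \tag{18}$$
Use constants valid on the unit ball centered at $y_0$. Choose $T_0\geq T_1$ exceeding the right side of (18) by at least $1$, and let $T>T_0$.

c) *The singular arc.* On $[t_s,T]$, $\Psi$ is constant. If it were nonzero, (11) and (12) would contradict $\Phi=0$. So $\Psi=0$ there, and $u$ solves (P) by proposition 2.3. By (10) and lemma 2.1, $u$ is smooth on $(t_s,T)$.

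Fix $n\ge n_0$. On $(t_s,T)$ we have
$$(L-L_n)u=\Phi_n'',\qquad(L-L_n)v=\Phi_n'''.$$
At a point where $v=-M$, the left side of the second identity is nonpositive by (6), contradicting (12).

Suppose that $u(t)=-1$ for some $t\in[t_s,T)$. By (12) and continuity of $\Phi_n''$, we have $(L-L_n)(1+u)\ge m/2$ just after $t$. In particular $L\neq L_n$, and lemma 2.2 gives a contradiction. The upper bounds are symmetric, and (i) follows.

d) *Chattering.* Let $t_s>t_0$. By c), $\Gamma$ does not meet a neighborhood of $t_s$. So there are finitely many plateaus. Near $t_s$, $\Psi$ is $C^2$ and
$$\Psi''''=Lv-h'''. \tag{19}$$
If there were finitely many ramps, the last one would end at $t_s$. Up to a change of sign, we would have $\Psi>0$, $v=-M$ and $\Psi''''\le-m$ on it. This contradicts proposition 3.4 and proves (ii).

e) *Steady pairs.* Here $\dot y_k(0)=0$. Also $\dot y_k(T)=-\lambda_ky_k(T)$ and $\dot p_k(T)=-y_k(T)$. Multiply $\ddot y_k+\lambda_k\dot y_k=b_kv$ by $\dot p_k$, integrate by parts, and sum over $k$:
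$$\int_0^T\Phi'v=\sum_k\Big(\lambda_ky_k(T)^2+\int_0^T\dot y_k^2\Big).$$
If $t_s=0$, then $y$ is constant. Hence so is $u$, and $u_0=u(T)=0$. But then $0=\Phi(t)=(T-t)\sum_{\lambda_k=0}b_ky_{0,k}$, and the pair is trivial. This proves (iii).

f) *Persistence.* Choose $t_1>0$ with $\Phi(t_1)\ne0$, and now set $t_0:=\min(1,t_1)$. For initial states near $y_0$ we have $\eta(t_0)\le m$, so a)–d) apply with the same $T_0$. By compactness and uniqueness, the solution of $(P_0)$ depends continuously on the initial state. By (9), so does $\Phi(t_1)$. It therefore stays nonzero, and $t_s>t_1\ge t_0$. □

## 4. Lower bounds

In this section $T>T_0$. Positive constants $c,C$ may depend on all the data, including $T$.

### 4.1. The rate of accumulation

**Theorem 4.1.** *Assume (4) and $t_s>t_0$. Let $t_s-\tau_i$, with $\tau_i\downarrow0$, be the successive switching times near $t_s$. There are constants $q_1,q_2$ such that*
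$$0<q_1\le\tau_{i+1}/\tau_i\le q_2<1. \tag{20}$$
*The singular control $v(t)$ has a limit as $t\downarrow t_s$ if and only if $\beta=0$.*

Thus, for Neumann or Dirichlet control of a rod, $v$ oscillates on both sides of the junction.

*Proof.* Translate $t_s$ to $0$. The $i$th ramp is $(-\tau_i,-\tau_{i+1})$, with length $\ell_i$. It suffices to consider large $i$. If $\beta>0$, integration by parts in $\lambda$ and (4) give, as $r\downarrow0$,
$$j(r)\sim c_1r^{-1-\beta}\quad(c_1>0),\qquad|K'(r)|\le Cr^{-\beta}. \tag{21}$$

a) *Two estimates at scale $\tau:=\tau_i$.* We claim that there are $S=S(\tau)\ge1$ and a fixed $p>1$ such that
$$|\Psi''''|\ge cS\ \text{ on the ramps in }(-\tau,0),\qquad\|\Psi''\|_{L^p(-\tau,0)}\le CS\tau^{2+1/p}. \tag{22}$$
If $\beta=0$, then $L$ is bounded on $L^\infty$, so $\Psi$ is $W^{4,\infty}$ near $0$ and $S=1$ works. If $\beta>0$, set
$$S:=1+\min_\pm\int(M\pm v(r))\,j(|r|+\tau)\,dr.$$
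By (6), (12) and (19), $|\Psi''''|\ge\max(m,S-1-m)$ on these ramps. This is the first estimate.

Choose the sign attaining the minimum, and put $f:=M\pm v$ and $N:=\pm\Psi''$. Then $N''=Lf+O(1)$ near $0$. Let $f_1:=f\mathbf 1_{[-2\tau,2\tau]}$. We have
$$\|f_1\|_1\le S/j(3\tau)\le CS\tau^{1+\beta}.$$
Since $j$ is log-convex on $(0,\infty)$,
$$\frac{j(|r|-\tau)}{j(|r|+\tau)}\le\frac{j(\tau)}{j(3\tau)}\le C\qquad\text{for }|r|\ge2\tau.$$
Thus $|L(f-f_1)|\le CS$ on $(-\tau,\tau)$. On that interval, $N+(K-K(\tau))*f_1$ therefore differs from an affine function by $O(S\tau^2)$.

Fix $p>1$ with $p(\beta-1)<1$. By (21), $\|K-K(\tau)\|_{L^p(-3\tau,3\tau)}\le C\tau^{1-\beta+1/p}$. By Young's inequality, $N$ is within $CS\tau^{2+1/p}$ of an affine function in $L^p(-\tau,\tau)$. Since $N=0$ on $(0,\tau)$, this affine function obeys the same bound. This proves (22).

b) *The upper bound in (20).* Let $a:=|\Psi'(-\tau_i)|$. Iterating the second inequality in (15), with $\rho=cS$, gives $\ell_{i+k}^3\le C2^{-k}a/S$. Summing the lengths gives $a\ge cS\tau_i^3$. Since $\Psi'$ vanishes somewhere on the $i$th ramp, Hölder's inequality gives
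$$a\le CS\tau_i^{2+1/p}\ell_i^{1-1/p}.$$
Hence $\ell_i\ge c\tau_i$, which is the upper bound.

In particular, $v$ is constant on each of $(-\tau_i/q_2,-\tau_i)$ and $(-\tau_i,-q_2\tau_i)$, with opposite values. By (6), (19) and (21), or by (12) if $\beta=0$,
$$|\Psi''''|\ge c\tau_i^{-\beta}\quad\text{on the }i\text{th ramp}. \tag{23}$$

c) *Rescaling.* Set $v_i(t):=v(\tau_it)$ and $\Psi_i(t):=\tau_i^{\beta-4}\Psi(\tau_it)$. Let $\nu_i$ be $\tau_i^\beta$ times the image of $\nu$ under $\lambda\mapsto\tau_i\lambda$, and let $L^{(i)}$ be its operator. On compact sets,
$$\Psi_i''''=L^{(i)}v_i+O(\tau_i^\beta).$$
Moreover $\nu_i([0,\lambda])\le C(1+\lambda)^\beta$.

The functions $\int_{\lambda>1}\lambda^{-2}R_\lambda v_i\,d\nu_i$ are therefore bounded and equicontinuous. Their sums with $\Psi_i''$ have locally bounded second derivatives and are bounded on $(0,1)$. So every subsequence has a further subsequence along which $\Psi_i\to\Psi_\infty$ in $C^2_{\rm loc}$ and $v_i\to v_\infty$ weakly* in $L^\infty(\mathbb R)$.

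Let $\beta>0$, and define $\nu_\infty([0,\lambda]):=c_0\lambda^\beta$. For a test function $\varphi$, the map $\lambda\mapsto\varphi-R_\lambda\varphi$ is continuous from $(0,\infty)$ into $L^1$, with norm at most $C\min(1,\lambda^{-2})$. By (4), $L^{(i)}\varphi\to L^{(\infty)}\varphi$ in $L^1$. Hence $\Psi_\infty''''=L^{(\infty)}v_\infty$.

d) *The lower bound in (20).* Suppose that $\tau_{i+1}/\tau_i\to0$ along a subsequence. Up to a change of sign, the limit satisfies $\Psi_\infty=0$ on $(0,1)$ and, by (23),
$$v_\infty=-M,\qquad\Psi_\infty\ge0,\qquad\Psi_\infty''''\le-c\qquad\text{on }(-1,0).$$
If $\beta>0$, this contradicts proposition 3.4. If $\beta=0$, then $\Psi_\infty\in W^{4,\infty}(-1,1)$, and Taylor's formula at $0$ gives $\Psi_\infty<0$ on $(-1,0)$, again a contradiction.

e) *The singular side.* If $\beta=0$, then $\nu(\mathbb R_+)v=\int R_\lambda v\,d\nu+h'''$ on the singular arc, and the right side is continuous at $0$.

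Let $\beta>0$, and suppose that $v(t)\to v_*$ as $t\downarrow0$. Any limit in c) satisfies $v_\infty=v_*$ and $L^{(\infty)}v_\infty=0$ on $(0,\infty)$. By (6),
$$\int_0^\infty\frac{v_\infty(-r)-v_*}{(t+r)^{1+\beta}}\,dr=0\qquad\text{for all }t>0.$$
Write $(t+r)^{-1-\beta}=c\int_0^\infty\lambda^\beta e^{-\lambda(t+r)}d\lambda$. Using the injectivity of the Laplace transform twice, we get $v_\infty\equiv v_*$. But along indices of fixed parity, b) shows that $v_\infty$ takes both values $\pm M$ on intervals. □

### 4.2. Growth of the cost

By convexity, every feasible input $\hat u$, with state $\hat y$, satisfies
$$J(\hat u)-J(u)\ge\tfrac12\|z\|^2_{L^2(0,T;H)},\qquad z:=\hat y-y. \tag{24}$$
Our first consequence bounds the price of suppressing chattering. For ODEs, upper bounds on this price are studied in [9].

**Corollary 4.2.** *Under the hypotheses of theorem 4.1, every feasible $\hat u$ whose rate $\hat v$ has total variation at most $V$ satisfies $J(\hat u)-J(u)\ge ce^{-CV}$.*

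*Proof.* Rescale a fixed nonnegative test function to obtain $\varphi_i$, supported in the $i$th ramp, with integral $1$. Fix $k$ with $b_k\neq0$. From $\ddot z_k+\lambda_k\dot z_k=b_k(\hat v-v)$ we get
$$\Big|\int(\hat v-v)\varphi_i\Big|\le C\ell_i^{-5/2}\|z_k\|_2.$$
If the left side is less than $M/2$ for $i=1,\dots,n$, then $V\ge(n-1)M$. So it is at least $M/2$ for some $i\le V/M+2$. Since $\ell_i\ge cq_1^i$, the result follows from (24). □

The primitive of the control variation is here $w:=\hat u-u$. The growth condition of [6] would thus read $J(\hat u)-J(u)\ge c\|w\|_2^2$.

**Proposition 4.3.** *For all data as in theorem 3.1, this quadratic growth fails in every $W^{1,\infty}$ neighborhood of $u$. If (4) holds, then*
$$J(\hat u)-J(u)\ge c\,\|\hat u-u\|_2^{4-\beta}\quad\text{for all feasible }\hat u, \tag{25}$$
*and the exponent cannot be lowered.*

*Proof.* a) Let $\zeta\in C_c^\infty(t_s,T)$ be nonzero and small in $C^1$. For $\omega\ge1$ set $w:=\omega^{-1}\zeta(t)\sin\omega t$. By theorem 3.1(i), $u+w$ is feasible and equality holds in (24). One integration by parts gives $|z_k|\le C|b_k|\omega^{-1}(\omega^2+\lambda_k^2)^{-1/2}$. Hence
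$$J(u+w)-J(u)\le C\omega^{-4}\sigma(\omega),$$
whereas $\omega\|w\|_2$ has a positive limit as $\omega\to\infty$. We always have $\sigma(\omega)=o(\omega^2)$, and (4) gives $\sigma(\omega)=O(\omega^\beta)$. This proves both negative statements.

b) Let $w=\hat u-u$ and $D:=\|w\|_2\in(0,2\sqrt T]$. Since $w(0)=0$ and $|\dot w|\le2M$, we have $\|w\|_\infty^3\le6MD^2$. Put $\Lambda:=C_*/D$ and $\chi(t):=\min(1,\Lambda(T-t))$. For a large constant $C_*$,
$$\int\chi w^2\ge D^2/2,\qquad\nu([0,\Lambda])\ge c\Lambda^\beta.$$
Multiply the identity $\nu([0,\Lambda])\,w=\sum_{\lambda_k\le\Lambda}b_k(\dot z_k+\lambda_kz_k)$ by $\chi w$ and integrate by parts:
$$\tfrac12\nu([0,\Lambda])D^2\le\nu([0,\Lambda])^{1/2}\,\|z\|_{L^2(0,T;H)}\,\big(2M\sqrt T+2\Lambda D\big).$$
Thus $\|z\|^2_{L^2(0,T;H)}\ge cD^{4-\beta}$, and (24) gives (25). □

## 5. The Neumann example

Consider, on $(0,1)$,
$$y_t=y_{xx},\qquad-y_x(0,t)=u(t),\qquad y_x(1,t)=0,\qquad|u|\le1.$$
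With $y_0=1$ and $T=20$, this is the example of [6, Section 4], taken with unit coefficients. We add $|\dot u|\le M$ and $u(0)=0$. Here $\nu=\delta_0+2\sum_{k\ge1}\delta_{k^2\pi^2}$, so $\beta=1/2$, and $\theta$ is the mean temperature.

**Corollary 5.1.** *(i) If $y_0=1$, $M\ge1$ and $T>10$, the solution enters a singular arc at a time $t_s\in(0,10]$, after infinitely many switchings. These satisfy (20), the singular control has no limit at $t_s$, and the sharp exponent in (25) is $7/2$.*

*(ii) Let $M>0$, and let $d\in L^2(0,1)$ have mean zero. If $y_0=\theta_0+d$ with $|\theta_0|$ large enough, then for all large $T$ the solution enters a singular arc after infinitely many switchings.*

*Proof.* Since $|R_\lambda v|=|(R_\lambda u)'|\le\lambda$, formula (13) gives
$$|\Phi'+\theta|\le2\sum_{k\ge1}(k\pi)^{-2}+\eta=\tfrac13+\eta. \tag{26}$$

(i) The preceding proofs use lemma 2.4 only through (12) and the bound on $\Phi'$, which we check directly. Here $h=0$, and the atom of $\nu$ at $0$ gives (12) with $m=1$ and $t_0=0$.

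The feasible input $-\max(0,\min(t,2-t))$ shows that $2J(u)\le1+\frac23\cdot\frac1{45}<\frac98$. Since $\theta$ is 1-Lipschitz, a value $|\theta(t)|\ge3/2$ would force $\int\theta^2\ge9/8$. So (26) allows $C_0=2$, and (18) gives $t_s\le10$.

(ii) The atom at $0$ allows $m=\frac12\min(1,M)$, so $t_0$ depends only on $d$ and $M$. If $t_s=t_0$, then $\Phi'(t_0)=0$, and (26) gives $|\theta(t_0)|<1$. Hence $|\theta_0|<t_0+1$. For $|\theta_0|\ge t_0+1$ we therefore have $t_s>t_0$, and theorem 3.1(ii) applies. □

## 6. Conclusion

The rate-limited model proposed in [6] does have singular arcs, but already in the linear case it lies outside any theory based on finitely many arcs. Over long horizons, finite structure fails on open sets of initial states for every actuator satisfying (1). Quadratic growth in the primitive of the control fails as well, and under (4) the best exponent is $4-\beta$.

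Three questions are left open: whether the ratios in (20) converge when $\beta>0$; whether the structure persists for semilinear equations; and what happens with several inputs, where the scalar maximum principle behind (12) is no longer available.
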